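\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\MTE}{\mathit{MTE}}

\title{\textbf{A Short Proof of the Bounds on Marginal Treatment Effects With Discrete Instruments and Misreported Treatment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Acerenza's bounds on the marginal treatment effect ($\MTE$) with a discrete instrument and a misreported treatment. All the required propensity score bounds follow from one fact: the reported treatment rate is a $1$-Lipschitz function of the true rate. The first two parts of the theorem are proved as stated. The third part is false as printed. We give a counterexample and prove the corrected statement.
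\end{abstract}

\section{Introduction}

This paper gives a simpler proof of Theorem 1 of \citet{A}. That theorem bounds the $\MTE$ when the instrument is discrete, the binary treatment is misreported at a given rate, and the mean potential outcomes are Lipschitz in the unobserved cost of treatment.

The existing proof has three layers. It imports four bounds on the unobserved propensity score from \citet{BKA}. It uses smoothness to compare the $\MTE$ with the shift in the mean outcome. Finally, it asks whether the data determine the sign of the $\MTE$, and argues according to the answer.

We keep the middle layer, which is one inequality, and replace the other two. If the threshold for treatment moves by $h$, a share $h$ of the population changes treatment, so the share \emph{reporting} treatment moves by at most $h$. The reported share is known at four thresholds: $0$, $1$, and the two set by the instrument. The three gaps between these thresholds give all the propensity score bounds. One division then yields a single interval covering every case, with no need to find the sign of the $\MTE$.

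One part of the theorem needs a correction. When the sign is undetermined, the printed statement intersects two intervals where it should take their union. Section \ref{sec:ex} shows that the intersection can exclude the true $\MTE$, so that statement cannot be proved. We prove it with its maximum and minimum interchanged, and we prove the other two parts unchanged.\footnote{Statements and numbering refer to the April 2023 arXiv version of \citet{A}. We have not compared it with the journal text.}

\subsection*{Related literature}

\noindent\textit{Bounds with a misreported treatment}

\noindent \citet{U} bounds the local average treatment effect by bounding the share of compliers. The propensity score bounds used here are due to \citet[Proposition 2]{BKA}, and we claim no credit for them or for using the extreme thresholds $0$ and $1$. Their analysis starts from two mixture equations for the distribution functions of the unobserved cost among truthful and untruthful respondents. Our function $Q$ below is the right side of their equation (3.6), viewed as a function of the threshold, and the inequality $|\delta|\le\Delta_p$ below also appears in their Section 3.1. The simplification is to obtain every bound from the Lipschitz property of $Q$ alone. This needs no conditional distributions, no mixture equations and no separate argument for upper and lower bounds.

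\medskip
\noindent\textit{Marginal treatment effects with discrete instruments}

\noindent The selection model and identity \eqref{eq:rf} come from \citet{HV}. With a correctly measured treatment, \citet{BMW} identify the $\MTE$ through functional form, and \citet{MST} bound treatment parameters by linear programming. \citet{KKKL} study the identifying power of Lipschitz restrictions. Their use for the $\MTE$ in inequality \eqref{eq:smooth} is due to \citet{A}, whose proof is the only earlier proof of the theorem that we know.

\subsection*{Outline of the paper}

Section \ref{sec:frame} sets out the model and notation. Section \ref{sec:id} derives and states the theorem. Section \ref{sec:ex} gives the counterexample, and Section \ref{sec:con} concludes. The proof consists of displays \eqref{eq:rf}--\eqref{eq:main} and uses no outside result.

\section{Analytical Framework}\label{sec:frame}

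The model is
\begin{equation}\label{eq:model}
Y=Y_1D+Y_0(1-D),\qquad D=1\{V\le p(Z)\},\qquad D^*=1\{D\ne\varepsilon\}.
\end{equation}
The potential outcomes $Y_0,Y_1$ are integrable, the instrument $Z$ is discrete, and the cost $V$ is normalized to be uniform on $[0,1]$. The variable $\varepsilon\in\{0,1\}$ indicates a false report, so that $D^*=D(1-\varepsilon)+(1-D)\varepsilon$. Only $(Y,D^*,Z)$ is observed. The misreporting rate $\alpha\equiv P(\varepsilon=1)\in[0,1]$ is taken as given.

\medskip
\noindent\textbf{Object of interest:} $\MTE(v^*)\equiv E[Y_1-Y_0\mid V=v^*]$ at a fixed $v^*\in[0,1]$.

\medskip
The assumptions are those of \citet{A}.

\begin{assumption}[Random Assignment]\label{as:ind}
For each $d\in\{0,1\}$, $Z$ is independent of $(Y_d,V,\varepsilon)$.
\end{assumption}

\begin{assumption}[Relevance]\label{as:rel}
The values $p(z)$ are distinct and lie in $(0,1)$, and their order is known.
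\end{assumption}

\begin{assumption}[Smoothness]\label{as:lip}
For a known $b\ge0$, both functions $v\mapsto E[Y_d\mid V=v]$ are $b$-Lipschitz on $[0,1]$.
\end{assumption}

\subsection*{Identification breakdown}

Fix two instrument values $z,z'$ with $p\equiv p(z)>p'\equiv p(z')$, and put $\Delta_p\equiv p-p'$. The data give
\[
q\equiv P(D^*=1\mid Z=z),\qquad q'\equiv P(D^*=1\mid Z=z'),\qquad \delta\equiv q-q',
\]
and $\Delta_Y\equiv E[Y\mid Z=z]-E[Y\mid Z=z']$. By Assumption \ref{as:ind},
\[
E[Y\mid Z=z]=E[Y_11\{V\le p\}]+E[Y_01\{V>p\}],
\]
and likewise for $z'$. Subtracting gives
\begin{equation}\label{eq:rf}
\Delta_Y=\int_{p'}^{p}\MTE(v)\,dv .
\end{equation}

Thus the data reveal only an integral of the $\MTE$, over an interval whose endpoints are unknown. The theorem is stated in terms of the following known quantities:
\begin{equation}\label{eq:defs}
\begin{aligned}
p_l&\equiv\max\{q'-\alpha,\ \alpha-q'\}&&=|q'-\alpha|,\\
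p_u&\equiv\min\{q+\alpha,\ 2-\alpha-q\}&&=1-|1-\alpha-q|,\\
\Delta_{pu}&\equiv\min\{1,\ 2\alpha+\delta,\ 2(1-\alpha)-\delta\}&&=1-|1-2\alpha-\delta|,\\
\Delta_{pl}&\equiv|\delta|,\qquad R\equiv\int_{p_l}^{p_u}2b|v-v^*|\,dv .
\end{aligned}
\end{equation}
The right-hand forms use $\max\{x,-x\}=|x|$ and $\min\{1-x,1+x\}=1-|x|$.

In \citet{A}, $p_l$ and $p_u$ are written $p_l(z')$ and $p_u(z)$, and $\Delta_{pl}$ is $\delta$, tacitly taken to be positive. Our definition agrees with that one when $\delta>0$ and also covers $\delta\le0$. If $\delta=0$, read $c/0$ as $+\infty$, $0$ or $-\infty$ according as $c$ is positive, zero or negative.

\section{Identification results}\label{sec:id}

\subsection*{Identification with a known propensity score}

By Assumption \ref{as:lip}, the $\MTE$ is $2b$-Lipschitz. Hence \eqref{eq:rf} gives
\begin{equation}\label{eq:smooth}
\bigl|\Delta_p\,\MTE(v^*)-\Delta_Y\bigr|
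=\Bigl|\int_{p'}^{p}\bigl(\MTE(v^*)-\MTE(v)\bigr)\,dv\Bigr|
\le\int_{p'}^{p}2b|v-v^*|\,dv .
\end{equation}
If $p'$ and $p$ were known, dividing by $\Delta_p$ would finish the argument.

\subsection*{Identification of the MTE with misreporting}

For $t\in[0,1]$, let
\[
Q(t)\equiv P\bigl(1\{V\le t\}\ne\varepsilon\bigr)
\]
be the share that would report treatment if the threshold were $t$. For $s<t$, the events defining $Q(s)$ and $Q(t)$ differ only where $s<V\le t$. Therefore $|Q(t)-Q(s)|\le t-s$.

At the thresholds $0<p'<p<1$, the function $Q$ takes the values $\alpha,\ q',\ q,\ 1-\alpha$. The outer two values are immediate, and the inner two follow from Assumption \ref{as:ind}. The three gaps give
\begin{equation}\label{eq:gaps}
p'\ge|q'-\alpha|,\qquad \Delta_p\ge|\delta|,\qquad 1-p\ge|1-\alpha-q| .
\end{equation}
By \eqref{eq:defs}, these say that $p'\ge p_l$, $\Delta_p\ge\Delta_{pl}$ and $p\le p_u$. Adding the outer two and using the triangle inequality gives $1-\Delta_p\ge|1-2\alpha-\delta|$, that is, $\Delta_p\le\Delta_{pu}$.

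Since $[p',p]\subseteq[p_l,p_u]$, the right side of \eqref{eq:smooth} is at most $R$. Divide \eqref{eq:smooth} by $\Delta_p>0$. For every real $c$, the ratio $c/\Delta_p$ lies between $c/\Delta_{pl}$ and $c/\Delta_{pu}$, so
\begin{equation}\label{eq:main}
\min\Bigl\{\frac{\Delta_Y-R}{\Delta_{pl}},\frac{\Delta_Y-R}{\Delta_{pu}}\Bigr\}
\le \MTE(v^*)\le
\max\Bigl\{\frac{\Delta_Y+R}{\Delta_{pl}},\frac{\Delta_Y+R}{\Delta_{pu}}\Bigr\}.
\end{equation}
The signs of the numerators determine which entries attain the minimum and the maximum. We have therefore proved the following.

\begin{theorem}\label{thm}
Under Assumptions \ref{as:ind}--\ref{as:lip}, the bounds \eqref{eq:main} hold for every $v^*\in[0,1]$. Explicitly:
\begin{enumerate}
\item If $\Delta_Y-R\ge0$, then
\[
\frac{\Delta_Y-R}{\Delta_{pu}}\le\MTE(v^*)\le\frac{\Delta_Y+R}{\Delta_{pl}}.
\]
\item If $\Delta_Y+R\le0$, then
\[
\frac{\Delta_Y-R}{\Delta_{pl}}\le\MTE(v^*)\le\frac{\Delta_Y+R}{\Delta_{pu}}.
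\]
\item Otherwise,
\[
\frac{\Delta_Y-R}{\Delta_{pl}}\le\MTE(v^*)\le\frac{\Delta_Y+R}{\Delta_{pl}}.
\]
\end{enumerate}
\end{theorem}

Parts 1 and 2 are those of \citet[Theorem 1]{A}, and part 3 is the corrected form of the remaining part. The remarks below are not needed for the proof.

\begin{remark}
The Lipschitz argument loses no information about $(p',p)$ contained in $(\alpha,q',q)$. Suppose that $0<p'<p<1$ satisfy \eqref{eq:gaps}. Let $g$ interpolate linearly the values $\alpha,q',q,1-\alpha$ at $0,p',p,1$, so that its slope $\dot g$ lies in $[-1,1]$. Draw $\varepsilon$ with $P(\varepsilon=1\mid V=v)=(1-\dot g(v))/2$. Then $P(\varepsilon=1)=\alpha$ and $Q(t)=\alpha+\int_0^t\dot g(v)\,dv=g(t)$, as required. We do not claim that the bounds on the $\MTE$ are sharp.
\end{remark}

\begin{remark}
Assumption \ref{as:lip} enters only through the Lipschitz constant of the $\MTE$. If both mean potential outcomes are also nondecreasing, their increments over a step $h$ lie in $[0,bh]$, so the $\MTE$ is $b$-Lipschitz. Theorem \ref{thm} then holds with $R/2$ in place of $R$. If the instrument has more than two values, the theorem applies to every pair, and the resulting intervals may be intersected.
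\end{remark}

\begin{remark}\label{rem:sign}
If $\MTE(v^*)\le0$ is known in advance and $\delta\ne0$, the bounds in part 2 hold whatever the sign of $\Delta_Y+R$. Indeed,
\[
\Delta_{pl}\MTE(v^*)\ge\Delta_p\MTE(v^*)\ge\Delta_Y-R,\qquad
\Delta_{pu}\MTE(v^*)\le\Delta_p\MTE(v^*)\le\Delta_Y+R .
\]
Symmetrically, the bounds in part 1 hold if $\MTE(v^*)\ge0$. The food stamp application in \citet{A} imposes a negative sign, so the correction does not affect the formulas it relies on.
\end{remark}

\section{Illustration: a counterexample to the printed third part}\label{sec:ex}

When $\Delta_Y-R<0<\Delta_Y+R$, the printed theorem takes the larger of the two lower bounds in parts 1 and 2, and the smaller of the two upper bounds. It therefore asserts that
\begin{equation}\label{eq:false}
\frac{\Delta_Y-R}{\Delta_{pu}}\le\MTE(v^*)\le\frac{\Delta_Y+R}{\Delta_{pu}} .
\end{equation}
This agrees with our part 3 when $\Delta_{pl}=\Delta_{pu}$, for instance when $\alpha=0$. In general, Remark \ref{rem:sign} guarantees only that the $\MTE$ lies in one of the two intervals, and their union is our part 3.

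To see that \eqref{eq:false} can fail, let $Z$ equal $0.4$ or $0.5$ with equal probability, independently of $V$, and set
\[
p(Z)=Z,\qquad \varepsilon=1\{V\le0.2\},\qquad Y_1=V,\qquad Y_0=1-V .
\]
Assumptions \ref{as:ind}--\ref{as:lip} hold with $b=1$, and $\MTE(v)=2v-1$. Since $D^*=1\{0.2<V\le Z\}$, we have $\alpha=0.2$, $q'=0.2$ and $q=0.3$. It follows that
\[
p_l=0,\qquad p_u=0.5,\qquad \Delta_{pl}=\delta=0.1,\qquad \Delta_{pu}=0.5 .
\]
At $v^*=0.1$,
\[
\Delta_Y=\int_{0.4}^{0.5}(2v-1)\,dv=-0.01,\qquad
R=\int_0^{0.5}2|v-0.1|\,dv=0.17,
\]
so the third case applies. The printed interval \eqref{eq:false} is $[-0.36,\,0.32]$, which excludes the true value $\MTE(0.1)=-0.8$. Theorem \ref{thm} gives $[-1.8,\,1.6]$, which contains it.

\section{Conclusions}\label{sec:con}

The bounds of \citet{A} follow from two Lipschitz properties. The $\MTE$ is $2b$-Lipschitz by assumption, and the reported treatment rate is $1$-Lipschitz in the true rate by construction. Together they give the single interval \eqref{eq:main}, which contains the first two parts of the original theorem and corrects the third.

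\begin{thebibliography}{9}

\bibitem[Acerenza(2024)]{A}
Acerenza, S. (2024). Partial identification of marginal treatment effects with discrete instruments and misreported treatment. \emph{Oxford Bulletin of Economics and Statistics} 86. arXiv:2110.06285.

\bibitem[Ban et~al.(2026)]{BKA}
Ban, K., D. K\'edagni and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358, version of June 2026. First circulated in 2021 as Acerenza, Ban and K\'edagni, Marginal treatment effects with misclassified treatment.

\bibitem[Brinch et~al.(2017)]{BMW}
Brinch, C. N., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. \emph{Journal of Political Economy} 125, 985--1039.

\bibitem[Heckman and Vytlacil(1999)]{HV}
Heckman, J. J. and E. J. Vytlacil (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. \emph{Proceedings of the National Academy of Sciences} 96, 4730--4734.

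\bibitem[Kim et~al.(2018)]{KKKL}
Kim, W., K. Kwon, S. Kwon and S. Lee (2018). The identification power of smoothness assumptions in models with counterfactual outcomes. \emph{Quantitative Economics} 9, 617--642.

\bibitem[Mogstad et~al.(2018)]{MST}
Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica} 86, 1589--1619.

\bibitem[Ura(2018)]{U}
Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. \emph{Quantitative Economics} 9, 1335--1370.

\end{thebibliography}

\end{document}
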